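# When Is Gaussian Noise Without Loss of Generality in Gaussian Process Bandits? An Online Reduction and a Sharp $T^{2/3}$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard Bayesian guarantees for Gaussian process (GP) bandits assume Gaussian noise. Clinical rewards violate this assumption, and when contexts and admissible treatments keep changing, it cannot be restored by averaging repeated measurements. We construct an online filter that replaces each reward with a synthetic one. The noise may be any sub-exponential martingale difference sequence of known scale. Contexts and treatments may depend on past synthetic rewards, but not on raw ones. The joint law of the reward function and the entire history is then close to that of a Gaussian model with a larger noise variance, so guarantees for that model transfer for every algorithm. For every GP prior with a bounded kernel, we determine the smallest achievable variance up to logarithmic factors. It is polylogarithmic in the horizon $T$ if and only if the maximum information gain is $\tilde O(T^{2/3})$. For Matérn kernels in dimension $d$, this means smoothness $\nu\ge d/4$. For a fixed reward function of bounded RKHS norm, polylogarithmic variance suffices for every bounded kernel. The power of the logarithm is large, so the contribution is theoretical.

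## 1. Introduction

A system that recommends drug doses should learn quickly and report its uncertainty correctly. GP bandits offer both (Srinivas et al., 2012; Krause & Ong, 2011). Celik & Tekin (2021) use them to recommend bolus insulin from a changing set of admissible doses. Their algorithm, VCGP-UCB, has regret $\tilde O(\sqrt{T\gamma_T^{vol}})$, where $\gamma_T^{vol}$ is the maximum information gain over admissible sequences. They also compute hypoglycemia probabilities from a GP posterior. Both results use the fact that, under Gaussian noise, this posterior stays exact when doses are chosen adaptively.

**Model mismatch in bolus insulin recommendation.** Celik & Tekin point out that their application violates this assumption. The reward is a piecewise quadratic function of a noisy glucose reading, so its noise is skewed and depends on the unknown response. They leave the resulting mismatch for future work. Repeating a measurement and averaging is not an option, because the context changes at every meal.

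We ask whether the Gaussian assumption can be enforced by processing the rewards. Such a filter must release one value per round without knowing the noise law. Its output must also stay accurate along a whole adaptive trajectory, jointly with the unknown function.

**Our contribution and comparison with related works.** We construct such a filter for sub-exponential noise, provided that only its outputs are fed back into contexts and treatments (Theorem 1). Under a GP prior, the noise variance it needs is optimal up to logarithmic factors for every bounded kernel (Theorem 2). This variance is polylogarithmic exactly when the information gain is $\tilde O(T^{2/3})$ (Theorem 3). For a ball of a reproducing kernel Hilbert space (RKHS), no condition on dimension or information gain is needed.

Existing bandit results address particular algorithms. Distribution-free confidence bounds are wider than Bayesian ones by the square root of the information gain (Chowdhury & Gopalan, 2017), which is unavoidable in general (Lattimore, 2023; Hu & Simchi-Levi, 2026). Valko et al. (2013) avoid this loss with a purpose-built elimination method. Zhu et al. (2026) extend an analysis of Thompson sampling to known, strongly log-concave likelihoods. Agrawal & Goyal (2012) reduce bounded rewards to Bernoulli rewards by a randomization that is affine in the reward, an idea we also use.

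The closest results concern comparison of statistical experiments. Grama & Nussbaum (2002) prove asymptotic equivalence to Gaussian regression for a known noise family, a fixed univariate design and smoothness above $1/2$. They lose no efficiency, whereas we lose logarithmic factors. Brennan et al. (2018) and Lou et al. (2024) convert individual samples from known families into Gaussian ones. We take signed kernels, rejection sampling and Gaussian splitting from these two works. Our new device is a reserve of synthetic observations that can be used repeatedly at almost no cost. Smoothness $1/4$ is also critical in univariate variance estimation (Wang et al., 2008).

*Table 1. Comparison with related reductions.*

| Properties | This work | Grama & Nussbaum | Lou et al. | Agrawal & Goyal |
|---|---|---|---|---|
| Unknown noise law | Yes | No | No | Yes |
| Online | Yes | No | Yes | Yes |
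| Gaussian output | Yes | Yes | Yes | No |

## 2. Problem Formulation

Let $X$ be the set of admissible treatment–context pairs. Let $k$ be a kernel on $X$ with $k(x,x)\le1$ and feature map $\phi$. We consider two models for the mean reward $f$.

- **(a)** $f\sim GP(0,k)$.
- **(b)** $f$ is fixed and has RKHS norm $\|f\|_k\le B$.

In round $t\le T$, a pair $x_t$ is selected and produces a reward $y_t=f(x_t)+\epsilon_t$. Conditionally on $f$ and everything generated earlier, we assume
$$\mathbb E\,\epsilon_t=0,\qquad \Pr\{|\epsilon_t|>u\}\le 2e^{-u/\sigma}\quad\text{for all }u>0. \tag{1}$$
The noise law is otherwise arbitrary and may depend on $f$ and the past. This covers the loss of Celik & Tekin when glucose is bounded and the meter error is sub-Gaussian.

A *filter* computes a released value $\tilde y_t$ from $(x_i,y_i)_{i\le t}$ and private randomness. Let $H_t=(x_i,\tilde y_i)_{i\le t}$. A *strategy* selects $x_t$ as a function of $H_{t-1}$ and an independent seed $\omega$. It represents the context arrivals, the admissible sets and the learner together. All objects are assumed jointly measurable.

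Let $\mathbb P$ be the law of $(f,\omega,H_T)$. Let $\mathbb Q_\tau$ be its law under the same strategy when $\tilde y_t$ is $f(x_t)$ plus independent $N(0,\tau^2)$ noise. We write $\mathbb P\approx_{\alpha,\delta}\mathbb Q_\tau$ if, for every event $E$,
$$\mathbb P(E)\le e^\alpha\mathbb Q_\tau(E)+\delta\quad\text{and}\quad\mathbb Q_\tau(E)\le e^\alpha\mathbb P(E)+\delta .$$
This implies total variation distance $\mathrm{TV}(\mathbb P,\mathbb Q_\tau)\le\alpha+\delta$. The aim is to achieve it with small $\tau$.

## 3. The Gaussianizing Filter

Let $\varphi$ be the standard normal density. If $y$ is small and has mean $m$, a draw from $\varphi(\zeta)(1+y\zeta)$ is approximately $N(m,1)$, with an error of order $m^2$. An independent Gaussian estimate $g$ of a nearby number $a$ lets us reduce the error to order $(m-a)^2$.

The filter obtains $g$ by interpolating from a reserve of unreleased synthetic observations. Discarding $g$ after each use would consume more precision than a round produces. A rejection step therefore returns $g$ to the reserve almost always, at a random cost $\zeta^2-1$ that averages out. Since this cost reveals information about $\zeta$, rounds are divided into levels, and each level borrows only from the next, sparser one.

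**Parameters.** For a large universal constant $C_0$, set $L=C_0\sqrt{\log(T/\delta)}$ and
$$b=L^{28},\quad \varsigma=1/b,\quad \ell=L^{-32},\quad p=L^{-35},\quad A=L^{-37},$$
$$\kappa=\sqrt2/\tau,\qquad J=\lceil\log_2T\rceil+1,\qquad G=[-2L\sqrt\varsigma,\,2L\sqrt\varsigma].$$
In model (a), let $c_t$ be the GP posterior mean given $H_{t-1}$, computed with noise variance $\tau^2$. In model (b), let $c_t=0$.

**Interpolation.** Write $\phi_i=\phi(x_i)$. To interpolate $x_t$ from a set $\mathcal I$ of earlier rounds, put $V=\lambda I+\sum_{i\in\mathcal I}\phi_i\phi_i^\top$. Here $\lambda$ is the smallest element of $\{2^{-i}/\ell:0\le i<J\}$ for which the leverage $\langle\phi_t,V^{-1}\phi_t\rangle$ is at most $\ell$. The value $1/\ell$ always qualifies. Define weights and a residual by
$$w_i=\langle\phi_i,V^{-1}\phi_t\rangle,\qquad h=\phi_t-\sum_{i\in\mathcal I}w_i\phi_i=\lambda V^{-1}\phi_t .$$
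Since $\|w\|^2+\|h\|^2/\lambda$ equals the leverage,
$$\|w\|^2\le\ell,\qquad \|h\|^2\le\lambda\ell\le1. \tag{2}$$
We pad $w$ with zeros when regarding it as a vector in $\mathbb R^T$.

**Sampling densities.** Let $n_s$ be the $N(0,s)$ density. With $\Delta=(\zeta-g)/(1-\varsigma)$ and $v=\zeta^2-1$, define
$$q_y(\zeta\mid g)=n_{1-\varsigma}(\zeta-g)\Big[1+(y-g)\Delta+\varsigma\Delta^2-\frac{\varsigma}{1-\varsigma}\Big],$$
$$\pi(\zeta\mid g)=\frac{(1-p)\varphi(\zeta)}{\sqrt{1-v\varsigma}}\exp\Big(-\frac{vg^2}{2(1-v\varsigma)}\Big)\qquad(|\zeta|\le L).$$

**Algorithm 1 (Gaussianizing filter).** Each level $j\ge1$ has an initially empty reserve, consisting of a vector $r_j$ and a symmetric matrix $P_j$ indexed by its rounds. For $t=1,\dots,T$:

1. Receive $(x_t,y_t)$. Let $y$ be $\kappa(y_t-c_t(x_t))$ clipped to $[-A,A]$.
2. Draw a level $j_t$ with $\Pr\{j_t=j\}=2^{-j}$. Let $(w_t,h_t)$ interpolate $x_t$ from the earlier rounds of level $j_t+1$. Let $(r,P)$ be that level's reserve, and put $o=\kappa\sum_iw_{t,i}c_t(x_i)$.
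3. *Borrow.* If $P\succeq I/4$, draw $g\sim N(w_t^\top P^{-1}r-o,\ \varsigma-w_t^\top P^{-1}w_t)$. If $P\not\succeq I/4$ or $g\notin G$, set $\zeta=0$ and go to step 6.
4. *Convert.* Draw $\zeta$ with density proportional to $q_y(\cdot\mid g)$ on $[-L,L]$. With probability $\pi(\zeta\mid g)/q_y(\zeta\mid g)$, *keep*: set $(v,u)=(\zeta^2-1,bg)$. Otherwise *discard*: set $(v,u)=(b,0)$.
5. *Return.* Set $r\leftarrow r+(u-bg-vo)w_t$ and $P\leftarrow P-vw_tw_t^\top$.
6. *Split.* Draw $\xi\sim N(0,1)$ and release $\tilde y_t=c_t(x_t)+(\zeta+\xi)/\kappa$. Append $(\kappa c_t(x_t)+\zeta-\xi)/2$ to $r_{j_t}$ and a diagonal entry $1/2$ to $P_{j_t}$.

Step 3 is well defined because $4\ell<\varsigma$, and step 4 is well defined by Lemma 4 below. Each round requires $O(\log T)$ kernel linear systems and one-dimensional sampling.

## 4. Theoretical Analysis

### 4.1. Main Results

Our bounds depend on the noise-free conditional variances of $GP(0,k)$ through
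$$\Omega_T=\sup_{x_1,\dots,x_T\in X}\ \sum_{t=1}^T\operatorname{Var}\big(f(x_t)\mid f(x_1),\dots,f(x_{t-1})\big)^2 .$$
Throughout, $c$ and $C$ denote positive universal constants.

**Theorem 1.** *Let $T\ge2$, $\alpha\in(0,1]$ and $\delta\in(0,1/2]$. Suppose that*
$$\tau^2\ge C\log^{40}(T/\delta)\cdot\begin{cases}\sigma^2+\sqrt{1+\Omega_T}/\alpha&\text{in model (a)},\\ \sigma^2+B^2/\alpha&\text{in model (b)}.\end{cases}$$
*Then Algorithm 1 achieves $\mathbb P\approx_{\alpha,\delta}\mathbb Q_\tau$ for every strategy and all noise satisfying (1).*

**Theorem 2.** *In model (a) with $\Omega_T>0$, there are a deterministic sequence $x_1,\dots,x_T$ and conditionally centered noise with $|\epsilon_t|\le2$ such that, for every filter and every $\tau\ge1$,*
$$\mathrm{TV}(\mathbb P,\mathbb Q_\tau)\ge1-C\tau^4/\Omega_T .$$

This noise satisfies (1) when $\sigma\ge3$. Fix such a $\sigma$. Let $\tau_T^*$ be the infimum of the $\tau\ge1$ for which some filter achieves $\mathrm{TV}\le1/2$ in model (a), for every strategy and all noise satisfying (1). Let $\gamma_T=\sup\frac12\log\det(I+K)$, where $K$ ranges over kernel matrices of $T$ points.

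**Theorem 3.** *For every kernel with $k(x,x)\le1$ and every $T\ge2$,*
$$c\sqrt{1+\Omega_T}\le(\tau_T^*)^2\le C\sigma^2\log^{40}(T)\sqrt{1+\Omega_T}.$$
*Moreover, $\tau_T^*$ is polylogarithmic in $T$ if and only if $\gamma_T=\tilde O(T^{2/3})$.*

The Matérn kernel on $[0,1]^d$ has $\gamma_T=\Theta(T^{d/(2\nu+d)})$ (Janz et al., 2026). For this kernel the condition is therefore $\nu\ge d/4$.

### 4.2. Proof of Theorem 1

We may assume that the bound on $\tau^2$ holds with $L^{80}$ in place of $C\log^{40}(T/\delta)$. Constants in this subsection do not depend on $C_0$, which is chosen last. In particular $J\le L^2$.

Call a quantity *negligible* if it is at most $Ce^{-cL^2}$ in absolute value. For large $C_0$, multiplication by a fixed polynomial in $T$ and $L$ preserves negligibility, and the final negligible error is at most $\delta$.

**Lemma 1.** *If $K$ is the kernel matrix of $n\le T$ points and $\lambda>0$, then*
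$$\log\det(I+K/\lambda)\le\tfrac32\big(n^2\Omega_T/\lambda^2\big)^{1/3}.$$

*Proof.* A principal minor of order $i$ is a product of $i$ conditional variances whose squares sum to at most $\Omega_T$. By the AM–GM inequality, it is at most $(\Omega_T/i)^{i/2}\le\Omega_T^{i/2}/\sqrt{i!}$. Put $x=n\sqrt{\Omega_T}/\lambda$. Expanding in principal minors gives
$$\det(I+K/\lambda)\le\sum_i\frac{x^i}{(i!)^{3/2}}\le\Big(\sum_i\frac{x^{2i/3}}{i!}\Big)^{3/2}=e^{\frac32x^{2/3}}.\qquad\square$$

**Lemma 2.** *Interpolate each point of a sequence of at most $T$ points from all its predecessors. Then, for every $F$ in the RKHS,*
$$\Big\|\sum_tw_tw_t^\top\Big\|\le2J^3,\qquad\sum_t\langle F,h_t\rangle^2\le\frac{4\|F\|_k^2}{\ell},\qquad\sum_t\|h_t\|^4\le1+\frac{108J\Omega_T}{\ell}.$$

*Proof.* Fix a grid value $\lambda$, and let $\mathcal R$ be the set of indices that select it. Put $V_t=\lambda I+\sum_{i<t}\phi_i\phi_i^\top$ and $\psi_t=V_t^{-1}\phi_t$. The Sherman–Morrison formula gives
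$$V_t^{-1}-V_{t+1}^{-1}=\frac{\psi_t\psi_t^\top}{1+\langle\phi_t,\psi_t\rangle}.$$
The denominator is at most 2 for $t\in\mathcal R$. Hence, for every $s$,
$$\sum_{t\in\mathcal R,\ t\ge s}\psi_t\psi_t^\top\preceq2V_s^{-1}. \tag{3}$$

Let $W$ have entries $\langle\phi_i,\psi_t\rangle\mathbf 1\{i<t,\ t\in\mathcal R\}$. By (3), any block with row indices less than $s$ and column indices at least $s$ has norm at most $\sqrt2$. We use the standard dyadic bound for triangular truncation (Kwapień & Pełczyński, 1970). Partition $\{(i,t):i<t\}$ into products of the left and right halves of dyadic intervals. Blocks at the same scale have disjoint rows and columns, so $\|W\|\le\sqrt2J$. Summing $WW^\top$ over the $J$ grid values proves the first bound.

Taking $s=1$ in (3) gives $\sum_{t\in\mathcal R}h_th_t^\top\preceq2\lambda I$. The grid values sum to at most $2/\ell$, which proves the second bound.

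For the third, suppose $\lambda$ is not the smallest grid value. Each point of $\mathcal R$ then has leverage above $\ell$ at $\lambda/2$, and deleting the other points only increases its leverage. The kernel matrix $K$ of $\mathcal R$ therefore satisfies
$$\log\det(I+2K/\lambda)\ge|\mathcal R|\log(1+\ell)\ge|\mathcal R|\ell/2.$$
Lemma 1 gives $|\mathcal R|\le108\Omega_T/(\lambda^2\ell^3)$. By (2), these points contribute at most $108\Omega_T/\ell$. At the smallest grid value $\|h_t\|^2\le1/T$, so the remaining points contribute at most 1. $\square$

The next lemma is the argument of Ahlswede & Winter (2002).

**Lemma 3.** *If adapted symmetric $n\times n$ matrices satisfy $\mathbb E[e^{Y_t}\mid\text{past}]\preceq I$, then $\sum_{s\le t}Y_s\preceq L^2I$ for all $t$, except with probability at most $ne^{-L^2}$.*

*Proof.* By the Golden–Thompson inequality, $\operatorname{tr}\exp(\sum_{s\le t}Y_s)$ is a nonnegative supermartingale starting at $n$. Apply the maximal inequality. $\square$

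We now analyze step 4.

**Lemma 4.** *We have $\int_{\mathbb R}q_y(\zeta\mid g)\,d\zeta=1$, and the following hold.*

1. *If $g\sim N(a,\varsigma)$, then $\mathbb E\,q_y(\zeta\mid g)=\varphi(\zeta-a)[1+(y-a)(\zeta-a)]$.*
2. *Let $|\zeta|\le L$ and $v=\zeta^2-1$. The measure $\pi(\zeta\mid g)n_\varsigma(g-a)\,dg$ has mass $(1-p)\varphi(\zeta)e^{-va^2/2}$. Under its normalization, $bg\sim N((b-v)a,\,b-v)$.*
3. *If $|\zeta|\le L$, $g\in G$ and $|y|\le A$, then $q_y(\zeta\mid g)-\pi(\zeta\mid g)\ge p\varphi(\zeta)/4$.*

*Proof.* Under $n_{1-\varsigma}(\zeta-g)\,d\zeta$, the variable $\Delta$ has mean zero and variance $1/(1-\varsigma)$. This gives the normalization.

For part 1, let $g\sim N(a,\varsigma)$ and $\zeta\mid g\sim N(g,1-\varsigma)$, so that $\zeta\sim N(a,1)$. Conditionally on $\zeta=a+x$,
$$\mathbb E\Delta=x,\qquad\mathbb E\Delta^2=x^2+\frac{\varsigma}{1-\varsigma},\qquad\mathbb E[g\Delta]=(a+\varsigma x)x-\varsigma .$$
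The bracket in $q_y$ thus has conditional mean $1+(y-a)x$.

For part 2, the exponent as a function of $g$ is $-b^2g^2/(2(b-v))+bag-ba^2/2$. Completing the square gives both claims.

For part 3, put $\eta=L^2\sqrt\varsigma=L^{-12}$. Then $\zeta g=O(\eta)$ and $y\Delta=O(\eta^3)$, while $g^2$, $\varsigma$ and $\varsigma\zeta^2$ are $O(\eta^2)$. Taylor expansion gives
$$\log\frac{n_{1-\varsigma}(\zeta-g)}{\varphi(\zeta)}=\zeta g+\tfrac12(\varsigma-\varsigma\zeta^2-g^2)+O(\eta^3).$$
The logarithm of the bracket in $q_y$ is
$$-\zeta g+g^2+\varsigma\zeta^2-\varsigma-\tfrac12\zeta^2g^2+O(\eta^3).$$
Adding these, we obtain
$$\log(q_y/\varphi)=\tfrac12(\zeta^2-1)(\varsigma-g^2)+O(\eta^3).$$
Directly from its definition, $\log\big(\pi/((1-p)\varphi)\big)$ has the same expansion. Since $\eta^3=p/L$, we get $\pi/q_y=1-p+O(p/L)$ and $q_y/\varphi=1+O(\eta^2)$. The claim follows. $\square$

Let $M_y(g)$ be the signed measure on triples $(\zeta,v,u)$ with $|\zeta|\le L$ that has density $\pi$ on kept triples and $q_y-\pi$ on discarded triples. It is affine in $y$. For $g\in G$ and $|y|\le A$, it is positive and its mass differs negligibly from 1. Step 4 samples from its normalization.

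The next lemma corrects this step using knowledge of the true means. The correction is used only in the analysis.

**Lemma 5.** *For $|m|,|a|\le A$, there are a Markov kernel $M^*$ from $g$ to $(\zeta,v,u)$ and a set $\Gamma\subseteq G$ with the following properties.*

1. *If $g\sim N(a,\varsigma)$, then $\Pr\{g\notin\Gamma\}$ is negligible, and*
$$\zeta\sim N(m,1),\qquad u\mid(\zeta,v)\sim N((b-v)a,\,b-v),$$
$$\mathbb E\,e^{x(v-8pb)}\le1\quad\text{for }0\le x\le1/b .$$
2. *For $g\in\Gamma$, there are probability measures $\bar M(g)$ and $\bar M^*(g)$, at negligible total variation distance from $M_m(g)$ and $M^*(g)$ respectively, such that*
$$\big|\log\big(d\bar M(g)/d\bar M^*(g)\big)\big|\le L^{38}(m-a)^2 .$$

*Proof.* We first define the target law $\Pi$ of the triple. Its kept part is the kept part of $\int M_m(g)n_\varsigma(g-a)\,dg$. Its discarded part has density
$$\varphi(\zeta-m)-(1-p)\varphi(\zeta)e^{-(\zeta^2-1)a^2/2}\mathbf 1\{|\zeta|\le L\}.$$
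On $[-L,L]$ this equals $\varphi(\zeta)(p+O(LA))$, which is positive. Its total mass is at most $2p$. By Lemma 4(2), $\Pi$ is a probability measure with the stated laws of $\zeta$ and $u$.

Under $\Pi$ we have $|v|\le b$ and
$$\mathbb Ev\le m^2+2p(b+1)\le5pb,\qquad\mathbb Ev^2\le L^4+2pb^2\le3pb^2 .$$
Since $e^{xv}\le1+xv+x^2v^2$ for $|xv|\le1$, the exponential moment bound follows.

Next put
$$D(\zeta)=\varphi(\zeta-m)-\varphi(\zeta-a)[1+(m-a)(\zeta-a)].$$
This function integrates to zero and has negligible absolute integral outside $[-L,L]$. Inside that interval, Taylor's theorem gives $|D|\le CL^2(m-a)^2\varphi$.

Let $M^\circ(g)$ be $M_m(g)$ with $D\mathbf 1_{[-L,L]}$ added to its discarded density. For $g\in G$, Lemma 4(3) shows that this changes the density by a factor $1+O(L^{37}(m-a)^2)$, which is close to 1. Let $\bar M(g)$ and $\bar M^*(g)$ be the normalizations of $M_m(g)$ and $M^\circ(g)$. Both normalizing constants differ negligibly from 1, and the likelihood ratio bound follows. For $g\notin G$, define $\bar M^*(g)$ arbitrarily.

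By Lemma 4(1), $\int M^\circ(g)n_\varsigma(g-a)\,dg$ is exactly the restriction of $\Pi$ to $|\zeta|\le L$. The total variation norm of $M^\circ(g)$ is at most $Ce^{g^2}$ for all $g$. By Cauchy–Schwarz, the values $g\notin G$ contribute negligibly to this integral. Thus the mixture $\int\bar M^*(g)n_\varsigma(g-a)\,dg$ is at negligible distance from $\Pi$.

Define $M^*(g)$ by drawing from $\bar M^*(g)$ and then applying a maximal coupling from this mixture to $\Pi$. Averaged over $g$, the coupling changes the draw with negligible probability. By Markov's inequality, it does so with negligible probability for every $g$ in a set $\Gamma\subseteq G$ whose complement has negligible probability. $\square$

**The ideal process.** Put
$$\theta_i=\kappa f(x_i),\qquad m_t=\kappa(f-c_t)(x_t),\qquad a_t=\kappa\sum_iw_{t,i}(f-c_t)(x_i).$$
Consider the conditions

- **(R1)** $P_{j_t+1}\succeq I/4$;
- **(R2)** $|m_t|,|a_t|\le A/2$.

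When both hold, the ideal process draws $g$ as in step 3, draws the triple from $M^*(g)$ with parameters $(m_t,a_t)$, and performs steps 5 and 6. Otherwise it draws $\zeta\sim N(m_t,1)$, records $v=0$, leaves reserve $j_t+1$ untouched, and performs step 6. Let $\mathbb P^*$ be its law.

At any time, let $\mathcal G^j$ be the $\sigma$-field generated by

- $f$, $\omega$, and all levels and released values so far;
- $(\zeta,v,\xi)$ from rounds of level less than $j$;
- $(g,u)$ from rounds of level less than $j-1$.

Then $\mathcal G^j\subseteq\mathcal G^{j+1}$. The matrix $P_j$ is $\mathcal G^j$-measurable, and $r_j$ is $\mathcal G^{j+1}$-measurable.

**Lemma 6.** *Under $\mathbb P^*$, after every round and for every $j$,*
$$r_j\mid\mathcal G^j\sim N(P_j\theta,P_j),$$
*where $\theta$ is restricted to the rounds of level $j$. The law of $(f,\omega,H_T)$ is $\mathbb Q_\tau$.*

*Proof.* We use induction on the rounds. Drawing the new level $i=j_t$ does not affect the claim.

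Suppose (R1) and (R2) hold. Condition on $\mathcal G^{i+1}$, and write $(r,P)$ for reserve $i+1$ and $w$ for $w_t$. Then $(r,g)$ is jointly Gaussian, with $g\sim N(a_t,1/b)$ and $\operatorname{Cov}(r,g)=w$. Therefore
$$r^-=r-b(g+o)w\sim N\big((P-bww^\top)\theta,\ P-bww^\top\big)$$
is independent of $g$, and hence of $(\zeta,v,u)$. The updated vector is $r^-+(u+(b-v)o)w$. By Lemma 5(1), given $(\zeta,v,\xi)$, it has law
$$N\big((P-vww^\top)\theta,\ P-vww^\top\big).$$
This proves the claim for $j=i+1$. If (R1) or (R2) fails, that reserve is unchanged and the new draws are conditionally independent of it, so the claim also holds.

For $j>i+1$, all new variables are generated from $\mathcal G^j$-measurable quantities and fresh randomness. Revealing them does not change the conditional law of $r_j$.

For $j\le i$, the only new information is $\zeta+\xi$. Given the old $\mathcal G^{i+1}$, which contains the old $\mathcal G^j$ and determines $r_j$, the variables $\zeta+\xi$ and $\zeta-\xi$ are independent $N(m_t,2)$. Since $m_t$ is $\mathcal G^1$-measurable, the old vector $r_j$ keeps its conditional law. For $j=i$, the appended coordinate is an independent $N(\theta_t/2,1/2)$, as required.

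The same observation shows that $\tilde y_t\sim N(f(x_t),\tau^2)$ given $\mathcal G^1$, which proves the last claim. $\square$

Set $\alpha_t=L^{38}(m_t-a_t)^2$ and $\bar\alpha=\alpha/(4L)$. Call round $t$ *regular* if it satisfies (R1), (R2) and

- **(R3)** $g$ lies in the set $\Gamma$ for $(m_t,a_t)$;
- **(R4)** $\sum_{s\le t}\alpha_s^2\le\bar\alpha^2$.

Regularity is determined before the triple is drawn.

**Lemma 7.** *Under $\mathbb P^*$, all rounds are regular except with negligible probability.*

*Proof.* Each statement below holds outside an event of negligible probability. First, all levels are at most $L^2$.

Fix a level $j$. Let $0\preceq Q_t\preceq I$ be matrices of a fixed dimension at most $T$, each determined before $j_t$ is drawn. Put
$$Y_t=\big(\tfrac14\mathbf 1\{j_t=j\}-\mathbf 1\{j_t=j+1\}\big)Q_t.$$
Since $2(e^{x/4}-1)+(e^{-x}-1)\le0$ on $[0,1]$, Lemma 3 applies and gives
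$$\sum_{t:j_t=j}Q_t\preceq4\sum_{t:j_t=j+1}Q_t+4L^2I. \tag{4}$$
This is an online form of the repeated halving of Cohen et al. (2015).

For every $t$, let $(w,h)$ interpolate $x_t$ from the earlier rounds of level $j+1$. Apply (4) with $Q_t=ww^\top$. Apply it also with $Q_t=\|h\|^4$ in model (a), and with $Q_t=\langle f,h\rangle^2/B^2$ in model (b). On the left of (4), $(w,h)$ is the pair used by the algorithm. On the right, each point of level $j+1$ is interpolated from its predecessors in that level, so Lemma 2 applies. We obtain
$$\sum_{t:j_t=j}w_tw_t^\top\preceq12L^6I. \tag{5}$$
Summing over levels, we also obtain, in the respective models,
$$\sum_t\|h_t\|^4\le CL^{36}(1+\Omega_T),\qquad\sum_t\langle f,h_t\rangle^4\le CL^{34}B^4. \tag{6}$$

For (R1), apply Lemma 3 in the filtration $\mathcal G^{j+1}$ to
$$Y_t=8L^2(v_t-8pb)\,w_tw_t^\top\,\mathbf 1\{j_t=j\}.$$
Its hypothesis follows from Lemma 5(1), because $8L^2\|w_t\|^2\le1/b$. With (5), this gives, at all times,
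$$\sum_{s\le t:j_s=j}v_sw_sw_s^\top\preceq\big(\tfrac18+96pbL^6\big)I\preceq\tfrac14I .$$
The matrix $P_{j+1}$ is $I/2$ minus this sum, so (R1) holds.

For (R2) and (R4) in model (a), condition on the seed, the levels and $H_{t-1}$. By Lemma 6, $f-c_t$ is a centered GP whose covariance is dominated by $k$. Hence
$$|m_t|\le\kappa L,\qquad|m_t-a_t|\le\kappa L\|h_t\|.$$
In model (b), $|m_t|\le\kappa B$ and $m_t-a_t=\kappa\langle f,h_t\rangle$. In both models, the bound on $\tau$ gives (R2). Together with (6), it also gives
$$\Big(\sum_t\alpha_t^2\Big)^{1/2}\le CL^{58-80}\alpha\le\bar\alpha .$$

Finally, when (R1) and (R2) hold, $g$ is conditionally $N(a_t,\varsigma)$. Thus (R3) follows from Lemma 5(1). $\square$

**Completing the proof.** We compare the real and ideal processes on paths that record $f$, $\omega$ and every $(j_t,g,\zeta,v,u,\xi)$. Stop both at the first irregular round. Until then, their conditional laws differ only in the draw of the triple.

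In a regular round of the real process, $y$ is $m_t+\kappa\epsilon_t$ clipped to $[-A,A]$. The level and $g$ are drawn without using $y_t$. Conditionally on the path so far, (1) therefore gives
$$|\mathbb Ey-m_t|\le\mathbb E(\kappa|\epsilon_t|-A/2)_+\le2\kappa\sigma e^{-A/(2\kappa\sigma)} .$$
This is negligible, since $\kappa\sigma\le\sqrt2L^{-40}$. Because $M_y(g)$ is affine in $y$, the conditional law of the triple is at negligible distance from $M_m(g)$ with $m=m_t$.

By Lemma 5(2), we may thus replace the two transition kernels by $\bar M$ and $\bar M^*$, changing the stopped laws negligibly. Call the resulting laws $\bar{\mathbb P}$ and $\bar{\mathbb P}^*$.

We finish with the composition argument of Dwork et al. (2010). The log likelihood ratio of $\bar{\mathbb P}$ to $\bar{\mathbb P}^*$ is a sum of increments bounded in absolute value by $\alpha_t$. Under $\bar{\mathbb P}$, their conditional means are at most $\alpha_t(e^{\alpha_t}-1)\le2\alpha_t^2$. By (R4) and Hoeffding's lemma, the sum exceeds $2\bar\alpha^2+L\bar\alpha\le\alpha$ with probability at most $e^{-L^2/2}$. Hence
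$$\bar{\mathbb P}(E)\le e^\alpha\bar{\mathbb P}^*(E)+e^{-L^2/2}$$
for every event $E$. The reverse inequality follows in the same way.

Apply this inequality to the event of stopping. By Lemma 7, stopping is negligible for the real process too. The two inequalities therefore hold for the unstopped processes, with a negligible additive error. Lemma 6 identifies the ideal marginal as $\mathbb Q_\tau$. $\square$

### 4.3. Proof of Theorem 2

Choose $x_1,\dots,x_T$ whose noise-free conditional variances $\rho_t^2\le1$ satisfy $W:=\sum_t\rho_t^4\ge\Omega_T/2$. Write
$$f(x_t)=\bar f_t+\rho_tU_t,$$
where $\bar f_t$ is the conditional mean given the earlier function values. For the rounds with $\rho_t>0$, the $U_t$ are independent standard normals. In the other rounds, use no noise and omit them from the sums below.

If $|U_t|\le1$, let $y_t=\bar f_t\pm\rho_t$ with probabilities $(1\pm U_t)/2$. Otherwise let $y_t=f(x_t)$. This noise is centered given $f$ and the past, and is bounded by 2.

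For standard normal $U$, set
$$u_0^2=\mathbb E[U^2\mid|U|\le1],\qquad\chi(u)=(u_0^2-u^2)\mathbf 1\{|u|\le1\}.$$
Then $|\chi|\le1$ and $\mathbb E\chi(U)=\mathbb E[U\chi(U)]=0$. For $\beta\in[0,1]$, the function $x\mapsto\cos(\beta\sqrt x)$ has derivative at most $-\beta^2/3$ on $[0,1]$. Therefore
$$\mathbb E[\chi(U)\cos\beta U]=\mathbb E[\chi(U)(\cos\beta U-\cos\beta u_0)]\ge\tfrac{\beta^2}3\,\mathbb E\chi(U)^2. \tag{7}$$

Consider the following function of $(f,H_T)$:
$$\Xi=\sum_t\rho_t^2\,\chi(U_t)\cos\big((\tilde y_t-\bar f_t)/\tau\big).$$

Under $\mathbb P$, condition on the earlier function values, rewards and filter state. The variable $U_t$ is still standard normal. For $|U_t|\le1$, the conditional law of $y_t$ is affine in $U_t$, and hence so is that of $\tilde y_t$. The orthogonality properties of $\chi$ make the summands martingale differences. Thus $\Xi$ has mean zero and variance at most $W$.

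Under $\mathbb Q_\tau$, the summands are independent, so the variance is again at most $W$. Given $U_t$, the cosine has mean $e^{-1/2}\cos(\rho_tU_t/\tau)$. By (7), $\mathbb E\,\Xi\ge cW/\tau^2$.

By Chebyshev's inequality, the test $\Xi>cW/(2\tau^2)$ has both error probabilities at most $C\tau^4/W$. $\square$

### 4.4. Proof of Theorem 3

The bounds on $\tau_T^*$ follow from Theorem 2 and from Theorem 1 with $\alpha=\delta=1/4$. For the equivalence, it suffices to prove
$$\frac{2\gamma_T^3}{T^2}\le\Omega_T\le2+108\,\Lambda\log_2T,\qquad\text{where }\Lambda=\max_{N\le T^2}\frac{\gamma_N^3}{N^2}.$$
The first inequality follows from Lemma 1 with $\lambda=1$.

For the second, fix a sequence and an integer $q\le T$. Suppose $n\ge1$ of its conditional variances exceed $1/q$, and let $K$ be the kernel matrix of those points. Deleting observations and adding noise only increase conditional variances, so $\det(I+qK)\ge2^n$.

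Repeating each of these points $q$ times shows that $\log\det(I+qK)\le2\gamma_{nq}$. Thus $n\le3\gamma_{nq}$, and cubing gives $n\le27\Lambda q^2$.

For each power of two $q\in[2,T]$, the variances in $(1/q,2/q]$ therefore contribute at most $108\Lambda$ to the sum of squares. The remaining variances are at most $2/T$ and contribute at most 2. $\square$

## 5. Consequences for Treatment Recommendation

### 5.1. Results

**Corollary 1.** *In model (a), run any strategy on the output of Algorithm 1 under the hypotheses of Theorem 1.*

1. *For every nonnegative loss $R(f,\omega,H_T)$ and every $R_0>0$,*
$$\mathbb E_{\mathbb P}\min\{R,R_0\}\le e^\alpha\,\mathbb E_{\mathbb Q_\tau}R+\delta R_0 .$$
2. *Let $E_t$ be the event that $f(x_t)$ lies below a fixed threshold. Let $\hat p_t$ be its GP posterior probability before round $t$, computed with noise variance $\tau^2$. For every event $F$ determined by $(\omega,H_{t-1})$, each of $\mathbb P(F\cap E_t)$ and $\mathbb E_{\mathbb P}[\hat p_t\mathbf 1_F]$ is at most $e^{2\alpha}$ times the other plus $4\delta$.*
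3. *Fix the contexts and the admissible subsets of a finite treatment set $S$. Run VCGP-UCB with noise variance $\tau^2$ and $\beta_t=2\log(|S|t^2\pi^2/(6\delta))$. With probability at least $1-4\delta$, its regret is at most $4\tau\sqrt{T\beta_T\gamma_T^{vol}}$, where $\gamma_T^{vol}$ is computed at unit noise variance.*

*Proof.* Part 1 follows by integrating tail probabilities, and it also holds with the two laws exchanged. For part 2, apply it on both sides of the identity $\mathbb Q_\tau(F\cap E_t)=\mathbb E_{\mathbb Q_\tau}[\hat p_t\mathbf 1_F]$.

For part 3, Theorem 1 of Celik & Tekin (2021) states that, under $\mathbb Q_\tau$ and with probability at least $1-\delta$, the squared regret is at most $8T\beta_T/\log(1+\tau^{-2})$ times the volatility-adapted information gain at variance $\tau^2$. Since $\tau\ge1$, this is at most $16\tau^2T\beta_T\gamma_T^{vol}$. Theorem 1 transfers this event with failure probability at most $(e+1)\delta$. $\square$

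Part 1 applies to Thompson sampling, expected improvement and safe exploration rules without reopening their analyses. Part 2, with $f$ taken to be the glucose response, gives approximately calibrated hypoglycemia risks under adaptive dosing. The Matérn $5/2$ kernel in five variables, on which the insulin model is built, lies within the polylogarithmic regime.

### 5.2. Limitations and Future Research Directions

**Size of the variance.** We have not optimized the exponent 40 or the constants. The stated parameters are impractical at clinical horizons, and we report no experiments.

**Feedback and tails.** Theorem 1 does not cover contexts that react to raw rewards, or noise with only finitely many moments.

**Scope of the lower bound.** Theorem 2 concerns simulation of the whole Gaussian model. Particular algorithms can still have low regret beyond the threshold.

## 6. Conclusion

For sub-exponential noise, when only filtered rewards are fed back, Gaussian observations can be simulated online without knowing the noise law or repeating a treatment. Over an RKHS ball, the cost in variance is polylogarithmic for every bounded kernel. Under a GP prior, it is polylogarithmic exactly when $\gamma_T=\tilde O(T^{2/3})$.
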